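# Exact Entropy and Its Abrupt Saturation in Chaotic Networks with Rapidly Evolving Couplings

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dynamical mean-field theory gives the heat released by a large random network, but not the Shannon entropy of its state, whose change is the other part of the entropy production. We compute this entropy for tanh-like firing-rate networks whose couplings are independent, zero-mean Ornstein–Uhlenbeck processes. The results are rigorous in the limit of many units followed by the limit of short coupling correlation time, with the temperature proportional to that time. We obtain closed formulas for the entropy of the nonequilibrium steady state and for its regrowth after the state is measured, uniformly up to infinite times. At weak noise the formulas separate the two phases of the network. Below the onset of chaos, the limiting entropy production rate relaxes continuously. Above it, the entropy grows linearly and then saturates through a first-order transition: the rate jumps at a finite time, although the mean heat flow is constant.

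---

Networks of randomly coupled nonlinear units are a standard model of neural circuits and ecosystems. Dynamical mean-field theory (DMFT) reduces such a network to one effective unit and locates its transition to chaos [1,2]. The method extends to couplings that fluctuate in time [3].

A more recent aim is to give these networks a thermodynamics. The entropy production rate (EPR) is the sum of a reservoir term, fixed by the heat flow, and the rate of change of the system's Shannon entropy [4]. The reservoir term has been computed for frozen couplings [5] and for Ornstein–Uhlenbeck couplings by Pham and Gupta [6], who propose the EPR as a signature of the dynamical phases. Both works set the system term aside, since it vanishes in the nonequilibrium steady state (NESS). The effective unit does not provide it. It depends on the joint density of all units for given couplings, and averaging over the couplings erases the stretching and folding of that density.

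Several lines of work bear on this density. Heuristic and numerical studies suggest that the entropy of a chaotic system grows at the Kolmogorov–Sinai rate before saturating [7]. Lyapunov spectra of random networks have been found numerically and by mean-field methods [8], and exponents and dimensions of stochastic flows are understood rigorously [9]. These results concern infinitesimal separations, so they do not give the saturation or the final entropy. Entropies have been computed for associative memories, whose chaos involves a few order parameters [10], and for feed-forward networks of fixed depth [11]. A steady state corresponds to infinite depth.

In this Letter we compute the entropy of the model of Ref. [6], at all positive times and in the NESS, in the regime of fast couplings. The solution contains a signature of chaos that the mean heat flow does not show.

Consider $N$ units obeying
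$$
\dot x_i=-x_i+F\Big(\sum_{j\ne i}J_{ij}(t)x_j\Big)+\zeta_i(t),\qquad \mathbb E\,\zeta_i(t)\zeta_j(t')=2T\delta_{ij}\delta(t-t').\tag{1}
$$
The couplings are independent of each other and of $\zeta$. They are stationary centered Gaussian processes, normalized as in Ref. [6]:
$$
\mathbb E\,J_{ij}(t)J_{ij}(t')=\frac{g^2}{N}\,\frac{1+2\tau_0}{2\tau_0}\,e^{-|t-t'|/\tau_0}.\tag{2}
$$
Throughout, $F$ is odd, smooth and bounded, with bounded derivatives and $F'(0)=1$. We also assume that $F(z)/z$ is positive and strictly decreasing for $z>0$. The main example is $F=\tanh$.

For small $\tau_0$ the couplings generate a variance of order $\tau_0$. They therefore compete with thermal noise when $T=\theta\tau_0$, and we keep $\theta>0$ fixed.

Let the finite network be in its stationary state, and let $\mathsf h$ denote differential entropy. Define
$$
S_N(t)=\mathsf h\big(\mathbf x(t)\,\big|\,\mathbf x(0),\mathbf J\big),\qquad S_N(\infty):=\mathsf h\big(\mathbf x(0)\,\big|\,\mathbf J\big),\tag{3}
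$$
where $\mathbf J$ is the whole protocol. Thus $S_N(t)$ is the mean entropy of the Fokker–Planck solution started from a state measured at time zero, and $S_N(\infty)$ is the NESS entropy. Their difference is the information that the network retains about the measured state. By stationarity, the mean total EPR after the measurement is
$$
\dot S_{\rm tot}(t)=\dot S_N(t)+\dot S_{\rm res},\qquad \dot S_{\rm res}\ \text{independent of }t.\tag{4}
$$

The answer involves one function of one variable. Let $f_n(\rho)$ be the coefficients of $z\mapsto F(g\sqrt{\rho/2}\,z)$ in the orthonormal Hermite polynomials of a standard Gaussian. Put $\Psi(\rho)=\sum_{n\ge1}f_n(\rho)^2/n$, and let $C$ be the unique positive solution of $C=\theta+\Psi(C)$. The variance of a unit is then asymptotic to $\tau_0C$. Define
$$
v(D)=C-\sum_{n\ge1}\frac{f_n(C)^2}{n}\Big(1-\frac DC\Big)^n,\tag{5}
$$
$$
\Phi(E)=\int_0^C\frac{v-D-\sqrt{[(v-D)^2-4EDv]_+}}{2Dv}\,dD,\tag{6}
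$$
where $v=v(D)$ and $[y]_+=\max(y,0)$.

**Theorem 1.** *Fix $g>0$ and $\theta>0$, and let $T=\theta\tau_0$. Set*
$$
s(\infty)=\frac12\ln(2\pi eC)-\frac12\int_0^C\Big(\frac1{v(D)}-\frac1C\Big)dD,\tag{7}
$$
$$
s(t)=s(\infty)+\min_{E\ge0}\,[\,Et-\Phi(E)\,].\tag{8}
$$
*Then, for every $t_0>0$,*
$$
\lim_{\tau_0\to0}\ \limsup_{N\to\infty}\ \sup_{t_0\le t\le\infty}\Big|\frac{S_N(t)}N-\frac12\ln\tau_0-s(t)\Big|=0 .
$$
*The functions $S_N$ and $s$ are concave. Wherever $s$ is differentiable, the one-sided derivatives of $S_N/N$ converge, in the same order of limits, to the minimizer $E$ in Eq. (8).*

The steady state is reached here before $N\to\infty$. The first term in Eq. (7) is the entropy of independent Gaussian units with the correct variance. The second term is an extensive deficit, present for every $g>0$.

As a check, setting $g=0$ in the formulas gives $v\equiv\theta$ and $\Phi'(E)=\frac12\ln(1+1/E)$. Equation (8) then returns the Ornstein–Uhlenbeck entropy $\frac12\ln[2\pi e\theta(1-e^{-2t})]$.

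We next let the noise be weak. With fast couplings the quiescent state loses stability at $g=\sqrt2$ [6]. For $g>\sqrt2$, let $C_0>0$ solve $C_0=\Psi(C_0)$, and define
$$
\lambda=\frac{\mathbb E\,F(g\sqrt{C_0/2}\,z)^2}{C_0}-1,\qquad d=\frac{\lambda}{1+\lambda},\qquad \gamma=\frac{\lambda^2}{4(1+\lambda)},\tag{9}
$$
with $z$ a standard Gaussian.

**Theorem 2.** *Fix $g$, let $\theta\to0$ in Eqs. (7) and (8), and write $L=\ln(1/\theta)$.*

*(i) If $0<g<\sqrt2$, then $s(\infty)=-L/2+O(1)$. For all small $\theta$, the rate $\dot s$ exists and is continuous on $(0,\infty)$.*

*(ii) If $g>\sqrt2$, then $\lambda>0$, $s(\infty)/L\to-(1-d)/2$, and*
$$
\frac{s(uL)}L\to-\frac12+\min\Big(\gamma u,\frac d2\Big)\qquad\text{for every }u>0.\tag{10}
$$
*For every sufficiently small $\theta>0$, the rate $\dot s$ is discontinuous at a time $t_c$, and*
$$
t_c/L\to2/\lambda,\qquad \dot s(t_c^-)\to\gamma,\qquad \dot s(t_c^+)\to0.\tag{11}
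$$

The constants in Eq. (9) have a dynamical interpretation, which we neither use nor prove. As $\tau_0\to0$, the potential in the eigenvalue problem of Ref. [6] formally becomes a delta well. It gives the largest Lyapunov exponent $v'(0)-1$, which tends to $\lambda$. High-dimensional isotropic flows have evenly spaced exponents [9], which here would fill $[-2-\lambda,\lambda]$. For that spectrum, $\gamma$ is the Kolmogorov–Sinai entropy per unit and $d$ is the Kaplan–Yorke dimension per unit. For tanh at large $g$, one has $d\to1-\ln2$.

Both theorems come from a closed equation for the entropy at finite resolution. Suppose the rescaled state is observed through Gaussian noise at signal-to-noise ratio $A$, and let $\iota(t,A)$ be the information gained per unit. We show that in the limit
$$
\partial_t\iota=H(A,2\partial_A\iota),\qquad H(A,D)=A\big[(1-AD)\,v(D)-D\big].\tag{12}
$$
The use of Hamilton–Jacobi equations for mutual information follows Mourrat [12] and Chen and Xia [11]. Their time variable is an interpolation parameter, whereas ours is physical time.

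The solution of Eq. (12) is a least action over paths $D(t)$, which can be read as the squared distance between two histories with the same endpoints. In the chaotic phase two paths compete. On one, the histories stay microscopically close, at a cost $\gamma$ per unit time. On the other, they separate fully and are brought back together, at a fixed cost. The optimal path switches at $t_c$. Similar exchanges of saddle points occur for entanglement entropy and in diffusion models [13]. The proofs are in the Supplemental Material.

In summary, the Shannon entropy of a nonlinear network with fast couplings can be found exactly, and at weak noise its abrupt saturation marks the chaotic phase. The jump is of order one per unit and sits on top of the large constant $\dot S_{\rm res}$. It is proved for the limiting function $s$. For the network itself, Theorem 1 places the drop inside any prescribed window around $t_c$ once $\tau_0$ is small and $N$ is large. Whether it remains a true discontinuity at fixed $\tau_0$, or for frozen couplings, is not settled here.

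---

# Supplemental Material

## SI. Notation and elementary properties

Write $\tau=\tau_0$ and $X=\mathbf x/\sqrt\tau$. Equations (1) and (2) become
$$
dX=[-X+\tau^{-1/2}F(G^0X)]\,dt+\sqrt{2\theta}\,dB,\qquad dG=-\tau^{-1}G\,dt+a\sqrt{2/\tau}\,dW,\tag{S1}
$$
with $a^2=g^2(1+2\tau)/2N$ and independent standard Brownian motions $B$ and $W$. The matrix $G^0=\sqrt\tau\,\mathbf J$ is $G$ with its diagonal deleted. That diagonal is auxiliary and independent of $(X,G^0)$.

All limits are taken along an arbitrary sequence with $\tau\to0$ and $N\ge N_0(\tau)$. The function $N_0$ grows fast enough that the errors of the form $c(\tau)N^{-1/4}$ met below tend to zero. Convergence along every such sequence implies the iterated limit of Theorem 1.

For random quantities, $O(\cdot)$ and $o(\cdot)$ refer to every $L^p$ norm with $p<\infty$, uniformly in $t$ and locally uniformly in $A$. Constants $c$ do not depend on $N$ or $\tau$ unless indicated. We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the operator norm.

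We use two ensembles. In both, $\mathcal G_t$ is generated by $G$ up to time $t$.

* **(S)** The process $(X,G)$ is stationary on the whole time axis.
* **(P)** The initial data are deterministic, with $|X(0)|^2/N\to C$, $\|G(0)\|\le c$ and $\max_i|G_{ii}(0)|\le N^{-1/4}$.

Gaussian norm bounds and the boundedness of $F$ give, in both ensembles,
$$
\|G\|=O(1),\qquad \max_i|G_{ii}|=O(N^{-1/4}),\qquad \sqrt\tau\,|X|=O(\sqrt N).\tag{S2}
$$
The exponential moments of $\|G\|$ are also bounded.

Put $\sigma=g\sqrt{\rho/2}$, and let $z,z_r$ be standard Gaussians with correlation $r$. Mehler's formula gives
$$
\Psi(\rho)=\int_0^1\mathbb E[F(\sigma z)F(\sigma z_r)]\,\frac{dr}r .
$$
Since $F$ is odd, the expectation is an integral over the positive quadrant against a positive kernel. There $F(\sigma z)/\sigma$ decreases strictly with $\sigma$. Hence $\Psi(\rho)/\rho$ decreases strictly from $g^2/2$ to $0$. This proves that $C$ exists and is unique, as is $C_0$ when $g>\sqrt2$. It also gives
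$$
(\rho-C)\,[\theta+\Psi(\rho)-\rho]\le-\frac\theta C(\rho-C)^2.\tag{S3}
$$

On $[0,C]$ the function $v$ is $C^2$, increasing and concave, with $v(0)=\theta$ and $v(C)=C$. With $\sigma=g\sqrt{C/2}$,
$$
v-Dv'\ge\theta,\qquad v'(0)=\frac{\mathbb EF(\sigma z)^2}C,\qquad C^2|v''|\le\sum_{n\ge2}nf_n^2=\sigma^2\,{\rm Var}\,F'(\sigma z).\tag{S4}
$$
Thus $D/v$ increases from $0$ to $1$. The functions
$$
A_0(D)=\frac1D-\frac1v,\qquad U(D)=\frac{(v-D)^2}{4Dv}
$$
therefore decrease from $\infty$ to $0$, with negative derivatives on $(0,C)$. Let $D_0$ be the inverse function of $A_0$.

Equation (5) defines $v$ on $[0,2C]$, and we extend it continuously by a constant. Finally,
$$
\partial_D^2H=A[(1-AD)v''-2Av']\le0\qquad\text{for }0\le D\le\min(C,1/A).\tag{S5}
$$

## SII. Derivation of the slow dynamics

We remove the large drift in Eq. (S1) with a corrector, following Ref. [14]. Define
$$
\chi(h,\Delta)=\int_0^1\mathbb E\,F\big(rh+\sqrt{(1-r^2)\Delta}\;z\big)\frac{dr}r .
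$$
This is the time integral of the Ornstein–Uhlenbeck semigroup applied to $F$. It is odd in $h$ and solves $\Delta\chi''-h\chi'=-F(h)$, where primes denote $\partial_h$.

We have $\chi'=\int_0^1\mathbb EF'(rh+\sqrt{(1-r^2)\Delta}\,z)\,dr$. Differentiating either $F$ or the Gaussian density gives
$$
|\partial_h^j\partial_\Delta^k\chi'|\le\frac{c}{(1+\Delta)^{k}},\qquad |\partial_\Delta^k\chi|\le\frac{c|h|}{(1+\Delta)^{k}},\qquad \sqrt\Delta\,|\chi'|\le\frac\pi2\sup|F|.\tag{S6}
$$

From now on let $h=GX$, $\Delta=a^2|X|^2$ and $\chi_i=\chi(h_i,\Delta)$. The Jacobian of the vector $\chi$ with respect to $X$ is
$$
K={\rm diag}(\chi_i')\,G+2a^2(\partial_\Delta\chi)X^{\top}.
$$
By Eq. (S6), each of the two terms has norm at most $c\|G\|$. Likewise $|\chi|\le c\|G\||X|$, and the componentwise Laplacian obeys $|\nabla_X^2\chi|\le c(1+\|G\|^2)\sqrt N$.

**Lemma 1.** *The variable $\tilde X=X+\sqrt\tau\,\chi$ satisfies*
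$$
d\tilde X=[-\tilde X+KF(h)+\mathcal E]\,dt+\sqrt{2\theta}\,(1+\sqrt\tau K)\,dB+dM,\qquad dM_i=\sqrt2\,a\,\chi_i'\sum_jX_j\,dW_{ij},\tag{S7}
$$
*where $|X|=O(\sqrt N)$ and $|\tilde X-X|+|\mathcal E|=o(\sqrt N)$.*

*Proof.* Itô's formula and the equation for $\chi$ give Eq. (S7) with
$$
\mathcal E=\sqrt\tau\,(\chi-KX+\theta\nabla_X^2\chi)+\tau^{-1/2}(1+\sqrt\tau K)[F(G^0X)-F(h)].
$$
The last term is $o(\sqrt N)$ by Eq. (S2) and the choice of $N_0$. Equation (S2) also shows that $\mathcal E$, $KF(h)$ and $\sqrt\tau\chi$ are $O(\sqrt N)$.

By Eq. (S6), the martingale terms have total quadratic variation $O(N)$ per unit time. Duhamel's formula and the Burkholder–Davis–Gundy inequality give $|\tilde X|=O(\sqrt N)$, and hence $|X|=O(\sqrt N)$. Inserting this improved bound into $\sqrt\tau\chi$ and $\mathcal E$ finishes the proof. ∎

## SIII. Averaging over the couplings

Fix $t$ and $A\ge0$, and let
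$$
Y=\sqrt A\,\tilde X(t)+Z,
$$
with $Z$ an independent standard Gaussian vector. Write $\langle\cdot\rangle=\mathbb E[\,\cdot\,|Y,\mathcal G_t]$.

Let $X^{(1)}=X$, $X^{(2)}$ and $X^{(3)}$ be copies of the trajectory that are conditionally independent and identically distributed given $(Y,\mathcal G_t)$. We call them replicas. Put $Z^{(k)}=Y-\sqrt A\tilde X^{(k)}$. Each triple $(X^{(k)},Z^{(k)},G)$ has the law of $(X,Z,G)$.

The covariance rate of the noise $M_i$ between two replicas is
$$
\Sigma_i^{kl}=2a^2\,(X^{(k)}\!\cdot X^{(l)})\,\chi_i'^{(k)}\chi_i'^{(l)}.
$$
Let $\bar\Sigma^{kl}$ be its mean when the states are held fixed and $G$ is redrawn from its stationary law. This is a bounded continuous function of the products $a^2X^{(k)}\!\cdot X^{(l)}$.

The replicas depend on $G$ through the conditioning, so averaging over $G$ needs an argument. We show that they carry little information about its most recent part.

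**Lemma 2.** *Let $t\ge\delta:=\tau\ln(1/\tau)$.*

*(a) For $w=\tilde X$ and for $w=Z^{(2)}$, one has $w\cdot KF(h)=o(N)$.*

*(b) If $w_i$ is a fixed polynomial of degree at most two in $Z_i^{(1)},Z_i^{(2)},Z_i^{(3)}$, then $\sum_iw_i(\Sigma_i^{kl}-\bar\Sigma^{kl})=o(N)$.*

*Proof.* All these sums are $O(N)$, so convergence in probability suffices. Put $\hat X^{(k)}=X^{(k)}(t-\delta)$. Since $\delta/\sqrt\tau\to0$, we have $|\tilde X^{(k)}(t)-\hat X^{(k)}|=o(\sqrt N)$.

Let $W'$ denote the increments of $W$ on $[t-\delta,t]$. They are independent of $(\hat X^{(1)},\mathcal G_{t-\delta})$. The capacity bound for a Gaussian channel gives
$$
I(W';Y,\hat X^{(1)}|\mathcal G_{t-\delta})=I(W';Y|\hat X^{(1)},\mathcal G_{t-\delta})\le\frac A2\,\mathbb E|\tilde X-\hat X^{(1)}|^2=o(N).
$$
The replicas are independent given $(W',Y,\mathcal G_{t-\delta})$. Including all three therefore multiplies this bound by at most three. Hence $I(W';\mathcal H)=o(N)$, where $\mathcal H$ is generated by $\mathcal G_{t-\delta}$, $Y$ and the three $\hat X^{(k)}$.

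The matrix $G(t)-\tau G(t-\delta)$ is a function of $W'$, with independent Gaussian entries of variance $(1-\tau^2)a^2$. Talagrand's inequality [15] states that a law with relative entropy $R$ with respect to $\mathcal N(0,b^2\,\mathrm{Id})$ can be coupled to it with mean squared distance at most $2b^2R$. Apply it conditionally on $\mathcal H$, and recall that $a^2=O(1/N)$. After a rescaling by $(1-\tau^2)^{-1/2}$, we obtain a matrix $G'$ with the stationary law, *independent of* $\mathcal H$, such that
$$
\|G(t)-G'\|=o(1).
$$

Now replace $G$, $X^{(k)}$ and $Z^{(k)}$ by $G'$, $\hat X^{(k)}$ and $Y-\sqrt A\hat X^{(k)}$. Replace $\tilde X$ by $\hat X^{(1)}$, and call the new weights $\hat w$. They are $\mathcal H$-measurable. By Eq. (S6), the vectors $h$, $F(h)$, $GF(h)$, $\chi'$ and $\partial_\Delta\chi$ change by $o(\sqrt N)$.

(a) The entries of $G'F(G'\hat X^{(1)})$ have bounded fourth moments. Indeed, apart from its diagonal term, each is Gaussian with bounded variance given the other rows. Since $\chi'$ is bounded, Hölder's inequality shows that $KF(h)$ changes by $o(\sqrt N)$. It therefore suffices to treat the replaced expression.

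Multiply the rows of $G'$ by independent random signs $\epsilon_i$. This preserves its law and turns the expression into
$$
\sum_{i,j}\epsilon_i\epsilon_j\,\hat w_iK_{ij}F(h_j).
$$
The off-diagonal part has mean square at most $c|\hat w|^2\|K\|^2$ over the signs. The diagonal part is at most $c|\hat w|(\sum_iK_{ii}^2)^{1/2}$. Here $\sum_iK_{ii}^2\le c\sum_iG_{ii}'^2+c\|G'\|^2=O(1)$, because the second term of $K$ has rank one. The whole sum is thus $O(\sqrt N)$.

(b) We have $\sum_iw_i^2=O(N)$ and $\sum_i|w_i-\hat w_i|=o(N)$. Replacing first $\Sigma$ and then $w$ thus costs $o(N)$. Given $\mathcal H$, the replaced variables $\Sigma_i^{kl}-\bar\Sigma^{kl}$ are independent, centered and bounded. Their weighted sum has conditional variance at most $c\sum_i\hat w_i^2=o(N^2)$. ∎

In terms of the orthonormal Hermite polynomials $\mathrm{He}_n$, evaluated at $h/\sqrt\Delta$,
$$
\chi=\sum_n\frac{f_n}n\,\mathrm{He}_n,\qquad \sqrt\Delta\,\chi'=\sum_n\frac{f_n}{\sqrt n}\,\mathrm{He}_{n-1}.
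$$
For two states of equal norm and with cosine $r$ between them, it follows that
$$
\bar\Sigma^{kl}=2\sum_n\frac{f_n^2}n\,r^n,\qquad f_n=f_n(2\Delta/g^2).\tag{S8}
$$

**Lemma 3.** *In both ensembles, $\rho:=|\tilde X|^2/N=C+o(1)$.*

*Proof.* By Lemmas 1 and 2 and Eq. (S8), the drift of $\rho$ is $2[\theta+\Psi(\rho)-\rho]+o(1)$ for $t\ge\delta$, and it is $O(1)$ before. The quadratic variation of $\rho$ grows at rate $O(1/N)$. For $t\ge\delta$, Eq. (S3) gives
$$
\frac d{dt}\mathbb E(\rho-C)^2\le-\frac{4\theta}C\,\mathbb E(\rho-C)^2+o(1).
$$
In (S) the left side is zero. In (P) we apply Grönwall's lemma. ∎

## SIV. Derivation of the Hamilton–Jacobi equation (12)

Define
$$
\iota_N(t,A)=\frac1NI\big(\tilde X(t);Y\,\big|\,\mathcal G_t\big),\qquad \mathsf D=\frac{|\tilde X^{(1)}-\tilde X^{(2)}|^2}{2N}.
$$
The derivative of mutual information in $A$ is half the minimum mean square error [16]. Thus $2\partial_A\iota_N=\mathbb E\mathsf D$, and $\iota_N$ is concave in $A$.

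### Evolution of the information

**Lemma 4.** *The functions $\iota_N$ are locally equi-Lipschitz. For $t\ge\delta$,*
$$
\partial_t\iota_N=\mathbb E\,H(A,\mathsf D)+o(1).\tag{S9}
$$

*Proof.* Let $\phi$ be the standard Gaussian density on $\mathbb R^N$, and put $p_t(y)=\mathbb E[\phi(y-\sqrt A\tilde X(t))|\mathcal G_t]$. Up to a constant, $N\iota_N=-\mathbb E\int p_t\ln p_t\,dy$.

Apply Itô's formula to $\phi(y-\sqrt A\tilde X)$ and condition on $\mathcal G_t$. The $dB$ integral disappears. The $dW$ integral remains, with its integrand replaced by its conditional expectation.

Next apply Itô's formula to $p\ln p$, and integrate by parts in $y$. These steps are justified by Lemma 1 and the bound $|\ln p_t(y)|\le c(N+|y|^2+A\,\mathbb E[|\tilde X|^2|\mathcal G_t])$. We use
$$
\nabla\ln p(Y)=-\langle Z\rangle,\qquad -\nabla\nabla^{\top}\ln p(Y)=1-\tfrac12\big\langle(Z^{(2)}-Z^{(3)})^{\otimes2}\big\rangle .
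$$
Let $b$ and $\Sigma$ be the drift and the full noise covariance in Eq. (S7), for the first replica. The result is the exact identity
$$
N\partial_t\iota_N=\sqrt A\,\mathbb E[Z^{(2)}\!\cdot b]+\frac A2\,\mathbb E\,{\rm tr}\Big[\Sigma\Big(1-\tfrac12(Z^{(2)}-Z^{(3)})^{\otimes2}\Big)\Big]-\frac A2\,\mathbb E\sum_iZ_i^{(1)}Z_i^{(2)}\Sigma_i^{12}.
$$
The last term comes from the quadratic variation of $p_t$. Every term is $O(N)$, which gives the Lipschitz bound.

In the first term, $KF(h)$ and $\mathcal E$ contribute $o(N)$ by Lemmas 1 and 2. Since $Z^{(2)}=Z^{(1)}+\sqrt A(\tilde X^{(1)}-\tilde X^{(2)})$, the drift $-\tilde X$ contributes $-NA\,\mathbb E\mathsf D$.

In the second term, $\Sigma=2\theta+{\rm diag}(\Sigma_i^{11})$ up to a matrix of norm $o(1)$. Lemmas 2 and 3, with $\theta+\Psi(C)=C$, give the value $NAC(1-A\,\mathbb E\mathsf D)+o(N)$.

For the third term, polarization gives
$$
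Z^{(1)}\!\cdot Z^{(2)}/N=1-A\mathsf D+o(1),\qquad \tilde X^{(1)}\!\cdot\tilde X^{(2)}/N=C-\mathsf D+o(1).\tag{S10}
$$
Hence $\bar\Sigma^{12}=2[C-v(\mathsf D)]+o(1)$ by Eq. (S8). By Lemma 2, the term equals $-NA\,\mathbb E[(1-A\mathsf D)(C-v(\mathsf D))]+o(N)$. The three contributions add up to Eq. (S9). ∎

### Concentration of the distance between replicas

**Lemma 5.** *Fix $t$ and $\bar A$. In both ensembles, $\int_0^{\bar A}\mathbb E|\mathsf D-\langle\mathsf D\rangle|\,dA\to0$. In (P), also $\int_0^{\bar A}\mathbb E|\mathsf D-\mathbb E\mathsf D|\,dA\to0$.*

*Proof.* Realize all the observations at once as $\Upsilon_A=A\tilde X+\beta_A$, where $\beta$ is a Brownian motion. Let $m_A$ and $\Gamma_A$ be the conditional mean and covariance of $\tilde X$ given $(\Upsilon_A,\mathcal G_t)$. Let $\mu$ be the law of $\tilde X$ given $\mathcal G_t$, and put
$$
\ell_A=\ln\int e^{\,x\cdot\Upsilon_A-A|x|^2/2}\,\mu(dx).
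$$
In terms of the innovation Brownian motion $\bar\beta_A=\Upsilon_A-\int_0^Am$, Itô's formula gives the filtering identities [16]
$$
dm_A=\Gamma_A\,d\bar\beta_A,\qquad d\ell_A=\tfrac12|m_A|^2dA+m_A\cdot d\bar\beta_A.\tag{S11}
$$

The first identity implies $\int_0^\infty\mathbb E\,{\rm tr}\,\Gamma_A^2\,dA\le\mathbb E|\tilde X|^2\le cN$. The product $\tilde X^{(1)}\!\cdot\tilde X^{(2)}$ has conditional mean $|m|^2$ and conditional variance ${\rm tr}\,\Gamma^2+2m^{\top}\Gamma m$. The expectation of this variance, integrated over $[0,\bar A]$, is $O(N^{3/2})$. Together with Eq. (S10), this proves the first claim.

In (P) it remains to show that $|m_A|^2/N$ concentrates. Here $\tilde X(t)$ is a function of $(B,W)$. A Cameron–Martin shift of $W$ of unit norm changes $G$ by at most $a$ in Hilbert–Schmidt norm, and so changes $GX$ by at most $\sqrt\Delta$. Grönwall's lemma amplifies perturbations by at most $\exp(c\tau^{-1/2}\int_0^t\|G\|)$. The operator norm of the Malliavin derivative of $\tilde X(t)$ therefore has moments bounded by constants that depend on $\tau$ and $t$, but not on $N$.

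The derivative of $\ell_A$ with respect to $(B,W,\beta)$ is a conditional average of such derivatives for two replicas, multiplied by vectors of size $O(\sqrt N)$. Each replica has the original law. The Gaussian Poincaré inequality thus gives ${\rm Var}\,\ell_A\le c(\tau,t,A)N$. We choose $N_0(\tau)$ so that this is $o(N^2)$ for $t,A\le1/\tau$.

By Eq. (S11), the variance of $(\eta N)^{-1}\int_A^{A+\eta}|m|^2$ then tends to zero for every fixed $\eta>0$. Since $m$ is a martingale,
$$
\int_0^{\bar A}\mathbb E|m_{A+\eta'}-m_A|^2\,dA\le c\,\eta N\qquad\text{for }0\le\eta'\le\eta .
$$
The local average therefore differs from $|m_A|^2/N$ by at most $c\sqrt\eta$ in $L^1(dA\,d\mathbb P)$. Letting $\eta\to0$ completes the proof. ∎

### The limiting equations

In (P), take any subsequential limit $\iota$ of $\iota_N$. Concavity gives $\partial_A\iota_N\to\partial_A\iota$ almost everywhere. By Lemmas 4 and 5, $\iota$ is an *admissible solution*, meaning that:

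* it is locally Lipschitz and concave in $A$;
* it vanishes for $t=0$ and for $A=0$;
* it obeys $0\le2\partial_A\iota\le\min(C,1/A)$ and Eq. (12) almost everywhere.

The bound on $\partial_A\iota$ follows from
$$
\langle\mathsf D\rangle\le\frac1N\min\big(\langle|\tilde X|^2\rangle,\ \langle|Z|^2\rangle/A\big)=\min(C,1/A)+o(1).\tag{S12}
$$

In (S) the Poincaré argument is unavailable, because the dynamics has run for an infinite time. Concavity of $H$ replaces it. We have $\partial_t\iota_N=0$. By Lemmas 4 and 5, Eqs. (S5) and (S12), and Jensen's inequality, every limit point satisfies $H(A,2\partial_A\iota)\ge0$ almost everywhere. This says that $2\partial_A\iota\le D_0(A)$. Hence in (S)
$$
\limsup\iota_N(A)\le j_\infty(A):=\frac12\int_0^AD_0=\min_{0<D\le C}\Big[\frac{AD}2+\frac12\int_D^CA_0\Big].\tag{S13}
$$
The minimum is attained at $D_0(A)$. Since $AD_0(A)\to1$, direct integration of $A_0$ gives
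$$
\lim_{A\to\infty}\Big[j_\infty(A)+\frac12\ln\frac{2\pi e}A\Big]=s(\infty).\tag{S14}
$$

## SV. Solution of the Hamilton–Jacobi equation

### Least-action representation

Consider paths in $[0,C]$ with
$$
D(0)=0,\qquad \dot D=2(v-D)-4\sqrt{Dv}\;\alpha,\qquad \alpha\in L^2,
$$
and define
$$
j(t,A)=\min\Big[\int_0^t\alpha^2+\frac{AD(t)}2\Big].
$$
The minimum exists, because a minimizing sequence has a subsequence along which $\alpha$ converges weakly and $D$ converges uniformly. For every real $A'$,
$$
\alpha^2+\tfrac12A'\dot D=H(A',D)+\big(\alpha-A'\sqrt{Dv}\big)^2.\tag{S15}
$$

**Lemma 6.** *The function $j$ is the only admissible solution. Hence $\iota_N\to j$ in (P).*

*Proof.* Clearly $j$ is concave in $A$, has slope in $[0,C/2]$, and vanishes on both axes.

It is nondecreasing in $t$. Indeed, given a path on $[0,t+\epsilon]$, take its pointwise minimum with the zero-cost path that leaves $0$ at time $\epsilon$. This gives a path of duration $t$ with no larger cost and no larger endpoint. Extending a path with $\alpha=0$ gives $j(t+\epsilon,A)\le j(t,A)+AC\epsilon$. Thus $j$ is locally Lipschitz.

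At a point of differentiability, the endpoint of a minimizer is $D(t)=2\partial_Aj$. Extending the minimizer with $\alpha=A\sqrt{Dv}$ and using Eq. (S15) gives $\partial_tj\le H(A,D(t))$. Truncating it gives the reverse inequality. So $j$ solves Eq. (12). Since $\partial_tj\ge0$, we also get $AD(t)\le1$.

Uniqueness follows from the classical argument for semiconcave solutions [17]. The difference $w$ of two admissible solutions obeys $\partial_tw=V\partial_Aw$, where
$$
V=2\int_0^1\partial_DH\big(A,\,rD_1+(1-r)D_2\big)\,dr
$$
and $D_1,D_2$ are twice their slopes. These slopes decrease in $A$. By Eq. (S5), $V+cA$ is therefore nondecreasing on any interval $[0,\bar A]$, for a suitable $c$.

Moreover, $\partial_DH\le A[v'(0)-A\theta]$, so $V<0$ near $\bar A$ if $\bar A$ is large. Integration by parts gives
$$
\frac d{dt}\int_0^{\bar A}|w|\,dA=V|w|\Big|_{\bar A}-\int_0^{\bar A}|w|\,dV\le c\int_0^{\bar A}|w|\,dA .
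$$
Hence $w=0$. ∎

### Evaluation at infinite resolution

Put $\xi(D)=\int_0^D(2\sqrt{D'v(D')})^{-1}dD'$, which is bounded. Then
$$
\Phi(E)=2\int\Big[\sqrt U-\sqrt{[U-E]_+}\Big]d\xi\le c\sqrt E .\tag{S16}
$$
Let $D_*$ solve $U(D_*)=E$, and put $\xi_*=\xi(D_*)$. Since $U'<0$, the function $\Phi$ is $C^1$ on $(0,\infty)$, with
$$
\Phi'(E)=\int_0^{\xi_*}\frac{d\xi}{\sqrt{U-E}}=\int_0^{D_*}\frac{dD}{\sqrt{(v-D)^2-4EDv}}.\tag{S17}
$$
This diverges as $E\to0$, because $v-D\le C-D$. The minimum in Eq. (8) is therefore attained at some $E>0$ with $\Phi'(E)=t$. Equation (S16) also shows that $s(t)\to s(\infty)$ as $t\to\infty$.

**Lemma 7.** *For $t>0$, $\ \lim_{A\to\infty}[j(t,A)-j_\infty(A)]=\min_{E\ge0}[Et-\Phi(E)]$.*

*Proof.* For $0<D\le D_*$, the equation $H(A',D)=E$ has the roots
$$
A_\pm(D)=\frac{v-D\pm\sqrt{(v-D)^2-4EDv}}{2Dv}.
$$
They satisfy $A_++A_-=A_0$, and $A_-$ is nonnegative and bounded. In this notation,
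$$
\Phi(E)=\int_0^{D_*}A_-+\frac12\int_{D_*}^CA_0 .
$$

For the lower bound, take any path of finite cost. Let $D_*$ be its maximum, and put $E=U(D_*)$. Use Eq. (S15) with $A'=A_-(D)$ before the maximum and with $A'=A_+(D)$ after it. The path cannot return to $0$ after its maximum, since $A_+$ is not integrable there. We find
$$
\int_0^t\alpha^2\ge Et-\frac12\int_0^{D_*}A_-+\frac12\int_{D(t)}^{D_*}A_+=Et-\Phi(E)+\frac12\int_{D(t)}^CA_0+\frac12\int_0^{D(t)}A_-.\tag{S18}
$$
Add $AD(t)/2$ and use Eq. (S13). This gives $j-j_\infty\ge\min_E[Et-\Phi(E)]$.

For the upper bound, let $E$ be a minimizer. The controls $\alpha=A_\mp\sqrt{Dv}$ produce the velocities
$$
\dot D=\pm2\sqrt{(v-D)^2-4EDv}.
$$
By Eq. (S17), the trip from $0$ to $D_*$ and back takes exactly the time $\Phi'(E)=t$.

For large $A$, stop the descent at $D_0(A)$, and spend the time saved resting at $D_*$, where $A_+=A_-$. This path gives equality in Eq. (S18). The last integral there tends to zero as $A\to\infty$. ∎

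## SVI. Derivation of the entropy, Eqs. (7) and (8)

We now prove Theorem 1. Work in the stationary process and write $\mathcal S(t)=S_N(t)-\frac N2\ln\tau$, the entropy in the variable $X$.

*Concavity.* Given $G$, the process $X$ is Markov. By stationarity,
$$
\mathcal S(t+\epsilon)-\mathcal S(t)=I\big(X(\epsilon);X(t+\epsilon)\,\big|\,X(0),G\big).
$$
This is nonnegative, and it is nonincreasing in $t$ by data processing [18]. So $\mathcal S$ is nondecreasing and concave. Since conditioning reduces entropy, Lemma 1 gives $\mathcal S(t)\le\mathcal S(\infty)\le cN$.

*Fisher information.* Fix $X(0)$ and $G$, and let $\mathcal I$ be the Fisher information of the density of $X(t)$. The drift in Eq. (S1) is smooth and globally Lipschitz. Its divergence is exactly $-N$, because $G^0$ has zero diagonal. The entropy balance of the Fokker–Planck equation [4] therefore reads
$$
\dot{\mathsf h}=\theta\,\mathcal I-N.
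$$
The entropy power $P=e^{2\mathsf h/N}/2\pi e$ obeys Stam's inequality $P\mathcal I\ge N$ [18]. Hence $\dot P\ge2\theta-2P$, and $P(t)\ge\theta(1-e^{-2t})$. This bounds $\mathcal S/N$ from below. By concavity, for almost every $t$,
$$
\theta\,\mathbb E\mathcal I\le N+\frac2t\,[\mathcal S(t)-\mathcal S(t/2)]\le c(t)N,
$$
with $c(t)$ independent of $\tau$. Adding Gaussian noise of variance $1/A$ raises entropy by at most $\mathcal I/2A$, by de Bruijn's identity [18]. Thus
$$
0\le\frac1NI\big(X(t);\sqrt AX(t)+Z\,\big|\,X(0),G\big)+\frac12\ln\frac{2\pi e}A-\frac{\mathcal S(t)}N\le\frac{c(t)}A.\tag{S19}
$$

*Replacing $X$ by $\tilde X$.* Along $X_r=X+r(\tilde X-X)$, the information in Eq. (S19) has derivative $A\,\mathbb E[(X_r-m_r)\cdot(\tilde X-X)]$, where $m_r$ is the conditional mean of $X_r$ given the observation and the conditioning variables (compare Ref. [19]). This is $o(N)$ by Lemma 1. The same holds without conditioning on $X(0)$.

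*Conclusion.* By Lemma 3 and Gaussian tail bounds, the stationary data $(X(0),G(0))$ meet the conditions of (P) with probability tending to one. Lemma 6 applies to every sequence of such data. The conditional informations are uniformly integrable, being at most $\frac A2\,\mathbb E[\rho(t)|X(0),G(0)]$. The first term in Eq. (S19) therefore converges to $j(t,A)$.

Letting $A\to\infty$, Lemma 7 and Eq. (S14) give $\mathcal S(t)/N\to s(t)$ for almost every $t$. Monotonicity extends this to all $t>0$.

For the NESS, adding noise increases entropy, so Eqs. (S13) and (S14) give $\limsup\mathcal S(\infty)/N\le s(\infty)$. The inequality $\mathcal S(\infty)\ge\mathcal S(t)$, together with $s(t)\to s(\infty)$, gives the matching lower bound.

The monotone functions $\mathcal S/N$ thus converge pointwise on $[t_0,\infty]$ to a continuous limit, and hence uniformly. Convergence of the derivatives follows from concavity. Finally, $\dot s(t^-)$ and $\dot s(t^+)$ are the largest and the smallest minimizer in Eq. (8), since $s$ is a minimum of affine functions with slopes $E$. ∎

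## SVII. Weak-noise limit and the jump of the entropy production rate

We now prove Theorem 2. Here $O(\cdot)$ and $o(\cdot)$ refer to $\theta\to0$.

### Below the transition: $g<\sqrt2$

Since $\Psi(C)\le g^2C/2$, we have $\theta\le C\le\theta/(1-g^2/2)$. With $v\ge\theta$, Eq. (7) gives $s(\infty)=-L/2+O(1)$.

Because $F'(z)=1+O(z^2)$, Eq. (S4) gives $C^2|v''|=O(\theta^3)$. For small $\theta$ we thus have $D^2|v''|\le\theta\le v-Dv'$. It follows that $(v-Dv')/D$ is nonincreasing. All factors in
$$
-\frac{dU}{d\xi}=\frac12\Big(1-\frac{D^2}{v^2}\Big)\sqrt{\frac vD}\;\frac{v-Dv'}D
$$
are then nonnegative and nonincreasing, so $U$ is convex as a function of $\xi$. Rewrite Eq. (S17) as
$$
\Phi'(E)=\int_0^{\xi_*}\frac{dw}{\sqrt{U(\xi_*-w)-U(\xi_*)}} .
$$
By convexity this increases strictly with $\xi_*$, and therefore decreases strictly with $E$. The minimizer in Eq. (8) is unique and continuous in $t$. This proves (i).

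### Above the transition: $g>\sqrt2$

Now $C\to C_0$. The bounded function $F$ is not linear, so $\sum_nf_n(C_0)^2>\sum_nf_n(C_0)^2/n=C_0$. Hence $\lambda>0$.

By Eq. (S4), $v(D)=\theta+(1+\lambda+o(1))D+O(D^2)$. Thus $D/v\to1/(1+\lambda)$ uniformly on $[\theta L,1/L]$. The rest of $[\theta,C]$ has $dD/D$-measure $O(\ln L)$, and $\int_0^\theta dD/v\le1$. Therefore
$$
\int_0^C\frac{dD}v=\frac L{1+\lambda}+o(L),
$$
which gives the stated limit of $s(\infty)/L$.

In Eq. (6) the integrand is at most $\sqrt{E/D\theta}$, so the interval $[0,\theta]$ contributes at most $2\sqrt E$. Elsewhere write the integrand as $\varphi_E(D/v)/D$, where
$$
\varphi_E(y)=\tfrac12\Big[1-y-\sqrt{[(1-y)^2-4Ey]_+}\Big]\in[0,\tfrac12].
$$
This function is continuous at $y=1/(1+\lambda)$, uniformly in $E\ge0$. Consequently, for $t=uL$ and uniformly in $E$,
$$
\frac{Et-\Phi(E)}L=Eu-\frac d2\Big[1-\sqrt{[1-E/\gamma]_+}\Big]+o(1)+O\Big(\frac{\sqrt E}L\Big).\tag{S20}
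$$

The limiting function of $E$ is strictly concave on $[0,\gamma]$ and increases linearly beyond. Its minimum is $\min(0,\gamma u-d/2)$, which proves Eq. (10). Put $u_c=d/2\gamma=2/\lambda$. The minimizer is $\gamma$ for $u<u_c$ and $0$ for $u>u_c$. At $u=u_c$ these two points are the only minimizers.

By Eq. (S20), for $u\in[u_c/2,2u_c]$ every minimizer in Eq. (8) lies within $o(1)$ of $\{0,\gamma\}$, uniformly in $u$. The same is then true of $\dot s(t^\pm)$. Define
$$
t_c=\sup\{t:\dot s(t^+)>\gamma/2\}.
$$
Then $t_c/L\to u_c$, and concavity gives $\dot s(t_c^-)\ge\gamma/2\ge\dot s(t_c^+)$. Both derivatives lie near $\{0,\gamma\}$, so $\dot s(t_c^-)\to\gamma$ and $\dot s(t_c^+)\to0$. In particular, they differ for every sufficiently small $\theta>0$. This proves (ii). ∎
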